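# Why FixMatch Learns the Same Network as Fully Supervised Training

Claude

*Autonomous unpublished manuscript*

## Abstract

FixMatch often approaches the accuracy of training with all labels, even though its early pseudo-labels can be poor. The published analysis of its training dynamics treats a shallow network whose confident pseudo-labels are correct. We prove that FixMatch reproduces fully supervised training for convolutional networks of any depth that end in global average pooling and a batch-normalized logit. The setting is binary classification of large stationary images with short-range dependence and weak local evidence of the class. The patch distributions are otherwise arbitrary.

Whenever the network is better than chance, the FixMatch gradient is a positive multiple of the true-label gradient, up to a vanishing error. The two methods therefore follow the same path in parameter space, even if almost half of the initial pseudo-labels are wrong. For images with $P$ patches, the critical initial advantage is $P^{-1/2}$, up to logarithmic factors. On a nonlinear task in dimension $d$, FixMatch approaches the Bayes error with $O(1)$ labels, while every supervised learner needs $\Omega(d)$. We also give a reweighted FixMatch that simulates any noisy-gradient supervised optimizer with polynomial overhead.

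## 1 Introduction

Semi-supervised learning (SSL) aims to replace expensive labels with unlabeled data. FixMatch (Sohn et al., 2020) does so with a simple rule. It predicts a label for an unlabeled image, keeps the prediction if it is confident, and trains on a strongly augmented copy with that label. With 250 labels it reaches about 95% accuracy on CIFAR-10, close to the accuracy obtained with all 50,000.

Li et al. (2025) gave the first analysis of this training process on a convolutional neural network (CNN). In their model, each class has two orthogonal features. Supervised learning (SL) finds one of them, and FixMatch finds both. Their network has one convolutional layer, and the labeled data alone already classify all but a vanishing fraction of the images. The confident pseudo-labels are then correct.

This leaves the main difficulty open. With few labels, many pseudo-labels are wrong. These errors come from the network being trained, so it can learn to repeat them. This is known as confirmation bias (Arazo et al., 2020). Why should a deep network correct such errors, and why should it end up near the fully supervised solution?

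**Contributions.** We answer both questions for two-class images with short-range dependence. Our benchmark is the *oracle*, which trains the same network with the true label of every unlabeled image.

Firstly, we prove that FixMatch follows the oracle's path and attains its test error (Theorem 4). This covers hard pseudo-labels, a confidence threshold, CutOut, mini-batches, and training of all layers. We also prove an $O(1)$ versus $\Omega(d)$ separation in labels from every supervised learner, on a task with nonlinear features (Theorem 5).

Secondly, we identify the mechanism. To leading order, pseudo-label errors change the length of the gradient and leave its direction unchanged (Theorem 6). The error term has the optimal dependence on image size, up to logarithms: below it, confirmation bias can trap FixMatch (Theorem 7).

Finally, the lost length can be recovered from batch-normalization statistics. This gives Self-Weighted FixMatch, which can be coupled to any noisy-gradient oracle run so that the iterates are identical (Theorem 8).

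## 2 Related Works

**Self-training dynamics.** Oymak and Gulcu (2021) and Frei et al. (2022) study linear classifiers on mixture models. Frei et al. prove convergence to the Bayes error when the initial error is below a small constant, which they obtain with $O(d)$ labels. Takahashi (2022) uses the replica method to predict that small-step self-training aligns a linear classifier from any informative start. Zhang et al. (2022) analyze one-hidden-layer regression. The closest work on FixMatch is Li et al. (2025), which builds on Allen-Zhu and Li (2023).

**SSL generalization error.** Wei et al. (2021) cover deep networks under an expansion assumption. Their guarantees concern minimizers of an objective, and do not show that training finds them. Blum and Mitchell (1998) observed that a prediction from one conditionally independent view acts as label noise for the other view. This does not apply directly to FixMatch, whose teacher sees all the pixels that its student sees.

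**Supervised gradients without labels.** Balasubramanian et al. (2011) use approximate normality of linear scores to estimate and minimize risk without labels. Steinhardt and Liang (2016) estimate risks and gradients from three independent views by tensor methods. Both design new estimators, whereas we show that the FixMatch gradient already has the right direction. Luthra et al. (2025) compare supervised and self-supervised contrastive trajectories. Our cancellation argument is related to the fact that, for Gaussian covariates, a misspecified link changes regression coefficients only by a scalar (Brillinger, 1982; Li and Duan, 1989).

## 3 Problem Setup

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Let $\operatorname{sig}(x)=1/(1+e^{-x})$ and $\ell(x)=\log(1+e^{-x})$. Unless stated otherwise, the positive constants $c,C$ depend only on the parameters $b,\gamma,S$ introduced below. Logarithmic factors are hidden by $\tilde O$.

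### 3.1 Data Distribution

An image $X$ has $P=m^2$ pixels, indexed by the torus $\mathbb Z_m^2$ with the $\ell_\infty$ distance. Pixels take values in an arbitrary measurable space. Fix an integer $b\ge0$. The *patch* $X_p$ consists of the pixels within distance $b$ of position $p$.

**Assumption 1.** The label $y$ is uniform on $\{\pm1\}$, and:

- **(a)** given $y$, the law of $X$ is translation invariant;
- **(b)** given $y$, any two sets of pixels at distance greater than $b$ are independent;
- **(c)** the two class-conditional laws of the pixels within distance $4b$ of a point differ by at most $\varepsilon$ in total variation.

For example, take a background texture shared by both classes, and paste small class-specific motifs at independent random locations with density $O(\varepsilon)$. The number and shape of the motifs are unrestricted. Each patch is weak evidence, but the whole image can be decisive.

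### 3.2 FixMatch for Training Neural Networks

**Neural network.** Let $g_\theta$ be any parametrized real function of a patch, and set
$$F_\theta(X)=\frac1P\sum_p g_\theta(X_p).$$
This includes stride-one CNNs of any depth and width with circular padding, receptive radius at most $b$, global average pooling, and a linear head.

The output is batch-normalized. On a batch $X^1,\dots,X^N$, let $Z_i$ be $F_\theta(X^i)$ minus the batch mean, divided by the batch standard deviation. The predicted probability of class $+1$ is $\operatorname{sig}(\gamma Z_i)$, for a fixed gain $\gamma>0$. At test time the prediction is $\operatorname{sign}(F_\theta(X)-\mathbb EF_\theta)$, and its error is $\operatorname{err}(\theta)$.

**SSL training.** As in Li et al. (2025), the weak augmentation is the identity. The strong augmentation $\mathcal A$ is CutOut: a uniformly placed square of fixed size is filled with a constant. Let $\rho$ be the fraction of patches that miss the square. The augmented batch is normalized separately, giving $Z_i^{\mathcal A}$.

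A confidence threshold $\tau$ corresponds to the cutoff $z_0=\gamma^{-1}\log\frac{\tau}{1-\tau}$.

**Assumption 2.** $\rho\in[0.1,0.9]$ and $z_0\in[0,1/2]$.

For the usual $\tau=0.95$, any $\gamma\ge6$ is allowed. The FixMatch and oracle losses are
$$L_u=\frac1N\sum_i \mathbb I\{|Z_i|\ge z_0\}\,\ell\big(\gamma\operatorname{sign}(Z_i)Z_i^{\mathcal A}\big),\qquad L_*=\frac1N\sum_i\ell\big(\gamma y_iZ_i^{\mathcal A}\big).$$
Gradients pass through $Z^{\mathcal A}$, including its batch statistics. The pseudo-labels and indicators are held fixed.

Let $L_s\ge0$ be any loss on a fixed labeled set, and let $\lambda\ge1$. Using a fresh unlabeled batch at each step, FixMatch runs
$$\theta_{t+1}=\theta_t-\eta\big(\lambda^{-1}\nabla L_s(\theta_t)+\nabla L_u(\theta_t)\big).\tag{1}$$
The oracle uses $L_*$ in place of $L_u$. Taking $\lambda=\infty$ switches off the labeled loss.

## 4 Main Results

We measure progress by the signal-to-noise ratio
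$$s(\theta)=\frac{\sqrt P\,\mathbb E[yF_\theta(X)]}{\sigma(\theta)},\qquad \sigma(\theta)^2=P\,\mathbb E\operatorname{Var}(F_\theta(X)\mid y).$$
Theorem 6 shows that $\operatorname{err}(\theta)\approx\Phi(-s(\theta))$, so $s>0$ means better than chance. Fix a target level $S\ge1$ and bounds $B,G\ge1$.

**Definition 3.** A parameter $\theta$ is *regular* if $\sigma(\theta)>0$ and the following hold almost surely, on clean and masked patches. The function $g_\theta$ is Lipschitz near $\theta$, uniformly in the patch. It is differentiable at $\theta$, with
$$|g_\theta|\le B\sigma(\theta),\qquad\|\nabla g_\theta\|\le G\sigma(\theta).$$
A set $\Theta$ is *admissible* if, on the ball of radius $1/G$ around each of its points, all parameters are regular and $\nabla s,\nabla L_s$ are bounded by $G$ and $G$-Lipschitz.

For a failure probability $\delta\in(0,1/2)$, our error parameter is
$$\Delta=B^6\log^3(PN/\delta)\,\big(\varepsilon+P^{-1/2}+N^{-1/2}\big).$$
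Depth, width and the number of parameters enter our bounds only through $b$, $B$ and $G$.

### 4.1 Results on Test Performance

**Theorem 4.** Suppose Assumptions 1 and 2 hold. Let $\Theta$ be admissible, and let $\theta_0\in\Theta$ satisfy $s_0\le s(\theta_0)<S$ for some $s_0\in(0,1]$.

**(a) FixMatch follows the oracle.** Let $\vartheta$ solve $\vartheta'=\nabla s(\vartheta)$ with $\vartheta(0)=\theta_0$. Suppose it stays in $\Theta\cap\{s\le S\}$ on $[0,u_*]$. Let $0<\alpha\le s_0/(2G)$, and assume
$$\eta G+(\Delta+1/\lambda)/s_0\le c\,\alpha\, e^{-Gu_*}.$$
Put $T=\lceil Cu_*/(\eta s_0)\rceil$. With probability at least $1-2T\delta$, both FixMatch and the oracle come within distance $\alpha$ of $\vartheta(u_*)$ in at most $T$ steps. Until then, both stay within $\alpha$ of the path. At those two iterates, their test errors differ by at most $C(G\alpha+\Delta)$.

**(b) FixMatch stalls only where supervised training does.** Let $\mu\in(0,1]$, and assume
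$$\eta\le cs_0/G^2,\qquad \Delta\le c\mu/G,\qquad L_s(\theta_0)-\inf L_s\le c\lambda s_0^2.$$
Put $T=\lceil C/(\eta\mu^2)\rceil$. With probability at least $1-(T+1)\delta$, FixMatch keeps $s(\theta_t)\ge s_0/2$ until, at some $t\le T$, one of the following occurs:

1. $s(\theta_t)\ge S$, so that $\operatorname{err}(\theta_t)\le\Phi(-S)+C\Delta$;
2. $\|\lambda^{-1}\nabla L_s(\theta_t)+w\nabla L_*(\theta_t)\|\le2\mu$ for some $w\in[cs_0,C]$;
3. $\theta_t\notin\Theta$.

The proof is in Appendix C. Part (a) says that the two methods learn the same weights in every layer, at different speeds. Part (b) has only polynomial requirements. It allows $\lambda=1$ if an initial supervised phase has fitted the labeled set. In both parts $s_0$ may tend to zero, so the initial pseudo-labels may have error tending to $1/2$.

Next we give a complete guarantee from random initialization. Fix an integer $k\ge1$ and $h>0$. A pixel is $x=(x^1,\dots,x^k)\in(\{\pm1\}^d)^k$. Given $y$, pixels are independent, with density
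$$1+\frac{yh}{\sqrt P}f(x),\qquad f(x)=\prod_{j=1}^k\langle v_j,x^j\rangle,\tag{2}$$
relative to the uniform law. The unit vectors $v_j$ are unknown. For $k\ge2$ the two classes have the same mean, and coordinate vectors $v_j$ give parity features.

We train the product network $g_\theta(x)=\prod_j\langle w_j,x^j\rangle$. The $w_j$ start independent and uniform on the unit sphere, and CutOut fills with zeros.

**Theorem 5.** Fix $k,h$ and $\alpha\in(0,1)$, and allow constants to depend on them. Suppose Assumption 2 holds, $d$ is large, and $P=N=d^{10k}$.

**(a) FixMatch.** Run (1) with $\lambda=\infty$ and $\eta=d^{-4k}$ for $d^{7k}$ steps. Then use $C$ labeled images to decide whether to swap the two output classes. For all $v_1,\dots,v_k$, with probability at least $1-\alpha$, the test error is at most $\Phi(-h)+\alpha$. The Bayes error is $\Phi(-h)+o(1)$.

**(b) Supervised learning.** For every algorithm that sees only $n$ labeled images, some choice of the $v_j$ makes its expected test error at least
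$$\tfrac12-C\big((n+1)/d\big)^{1/4}.$$

The proof is in Appendix D. Part (b) allows any architecture, augmentation and running time. For large $h$, the gap is between nearly perfect prediction and random guessing on the whole test distribution.

### 4.2 Results on Feature Learning Process

Both theorems rest on the following comparison of gradients, proved in Appendices A and B.

**Theorem 6.** Suppose Assumptions 1 and 2 hold. There are smooth functions $\kappa,\kappa_*$, depending only on $\rho,\gamma,z_0$, such that $\kappa$ is odd and
$$cs\le\kappa(s)\le Cs,\qquad c\le\kappa_*(s)\le C\qquad(0\le s\le S).$$
Let $\theta$ be regular, write $s=s(\theta)$, and assume $|s|\le S$ and $\Delta\le c$. Then $|\operatorname{err}(\theta)-\Phi(-s)|\le C\Delta$. With probability at least $1-\delta$ over the batch,
$$\big\|\nabla L_u+\kappa(s)\nabla s\big\|+\big\|\nabla L_*+\kappa_*(s)\nabla s\big\|\le C\Delta\,(G+\|\nabla s\|).\tag{3}$$

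To see why, split the gradient of the student's output into three parts: a class signal, a multiple of the output itself, and a residual uncorrelated with the output. Batch normalization removes the second part, through which the network would reinforce its own predictions. By stationarity, the residual is also uncorrelated with the teacher's output. Pooling makes all these variables nearly Gaussian, so the residual is nearly independent of the pseudo-label. Only the class signal survives.

The sign of $\kappa$ needs a separate argument, which uses the strong augmentation. Without CutOut, the formula for $\kappa$ gives $\kappa'(0)=0$.

For bounded $B,G$ and $\varepsilon=O(P^{-1/2})$, the signal in (3) dominates once $N\ge P$ and $s\|\nabla s\|$ exceeds $P^{-1/2}$ by a polylogarithmic factor. This scale cannot be improved.

**Theorem 7.** Let pixels $(x^1,x^2)\in\{\pm1\}^2$ be independent given $y$. Let $x^1$ be uniform and independent of everything else, and let $\mathbb E[x^2\mid y]=y/\sqrt P$. Take $g_\theta=x^1+\theta x^2$, so that $s(\theta)\sim\theta$ near zero. Use zero fill, $N=P^2$, $\lambda=\infty$, and a small constant $\eta$. Under Assumption 2, the following hold along an infinite sequence of $P$.

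**(a)** From any $\theta_0\in[\log^4P/\sqrt P,\,1]$, FixMatch reaches error below $1/4$ in $O(\log P)$ steps, with probability $1-o(1)$.

**(b)** From $\theta_0=1/(\sqrt P\log P)$, FixMatch keeps error $1/2-o(1)$ for $T$ steps, with probability at least $1-Te^{-c\log^2P}$. From the same start, the oracle reaches error below $1/4$ in $O(1)$ steps, with probability $1-o(1)$.

The proof is in Appendix E. In part (b), the useful feature is too weak to change any pseudo-label, and training then suppresses it.

### 4.3 Self-Weighted FixMatch

By (3), multiplying the FixMatch gradient by $\kappa_*(s)/\kappa(s)$ recovers the oracle gradient. This factor can be estimated without labels, because CutOut changes the signal and the noise in different proportions:
$$\frac{\operatorname{Var}F_\theta(\mathcal AX)}{\rho\operatorname{Var}F_\theta(X)}\approx\frac{1+\rho s^2}{1+s^2}.\tag{4}$$
Batch normalization already computes both variances. Fix $s_0\in(0,1]$, and let $\hat s\in[s_0,S]$ best match the empirical ratio in (4). *Self-Weighted FixMatch* uses the gradient $\frac{\kappa_*(\hat s)}{\kappa(\hat s)}\nabla L_u$.

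An *optimizer* is any rule that chooses the next iterate from the labeled set, its own randomness, and the gradients received so far. Examples include momentum and Adam, with any schedule, weight decay and weight on $L_s$. Each received gradient is perturbed by independent $\mathcal N(0,\nu^2I)$ noise. Call $\theta$ *good* if it is regular, $\|\nabla s(\theta)\|\le G$, and $s(\theta)\in[s_0,S]$.

**Theorem 8.** Suppose Assumptions 1 and 2 hold and $\Delta\le c$. Run any optimizer for $T$ steps, once with oracle gradients and once with Self-Weighted FixMatch gradients. The runs can be coupled so that, except with probability
$$T\Big(\delta+\frac{C\Delta G}{\nu s_0^2}\Big),$$
their iterates are identical up to and including the first iterate that is not good, or throughout if there is none.

The proof is in Appendix F. Any guarantee that noisy supervised training passes level $S$ through good iterates therefore transfers to Self-Weighted FixMatch. The required $P$, $N$ and $1/\varepsilon$ are polynomial in $T,B,G,1/\nu,1/s_0$.

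## 5 Conclusion

For pooled CNNs on images with short-range dependence, FixMatch is fully supervised training run at a different speed. Its pseudo-labels need only a small advantage over chance. The labeled data supply that advantage, or merely name the classes.

**Limitations.** (a) We treat two balanced classes, fresh unlabeled batches, and a normalized logit with fixed gain. The multiclass case remains open. (b) Assumption 1 excludes image-wide factors other than the label, such as pose. It does not contain the model of Li et al. (2025), in which a few patches dominate each image. (c) The required image size is polynomial in $B$ and $G$, with unoptimized exponents, and we report no experiments. (d) Theorem 4(a) needs a large $\lambda$ and has an exponential stability factor. Theorem 8 avoids both by adding reweighting and noise.

## A Gaussian Approximation

We use two published inequalities.

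**Normal approximation** (Fang, 2016, Theorem 2.1 and Remark 2.2, specialized). Let $W$ be a sum of $P$ centered random vectors in $\mathbb R^3$, each of norm at most $a$, with a dependency graph of degree at most $D$. If $W$ has nonsingular covariance $\Sigma$, then for every convex set $E$,
$$|\Pr(W\in E)-\Pr(\mathcal N(0,\Sigma)\in E)|\le C_D\,Pa^3\|\Sigma^{-1/2}\|^3.$$

**Vector Hoeffding inequality** (Pinelis, 1994). For independent centered vectors $Y_i$ in a Hilbert space with $\|Y_i\|\le a_i$,
$$\Pr\Big(\big\|\textstyle\sum_i Y_i\big\|\ge x\Big)\le2\exp\big(-x^2/(2\textstyle\sum_i a_i^2)\big).$$

Work under the hypotheses of Theorem 6. Put
$$\Lambda=B\sqrt{\log(PN/\delta)},\qquad \epsilon_0=\varepsilon+P^{-1/2}+N^{-1/2},\qquad\epsilon_1=\Lambda^4\epsilon_0,$$
so that $\Delta=\Lambda^2\epsilon_1$. By translation invariance, we may fix the location of the CutOut square.

**Moments.** For functions $f,f'$ of a patch, define
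$$\mathsf Sf=P^{-1/2}\sum_pf(X_p),\qquad \mathsf S^{\mathcal A}f=(\rho P)^{-1/2}\sum_pf((\mathcal AX)_p),$$
and $\Gamma(f,f')=\mathbb E\operatorname{Cov}(\mathsf Sf,\mathsf Sf'\mid y)$. If $|f|,|f'|\le1$, then the following hold up to errors $O(\epsilon_0)$:
$$\begin{aligned}
\operatorname{Cov}(\mathsf Sf,\mathsf Sf'\mid y)&\approx\operatorname{Cov}(\mathsf S^{\mathcal A}f,\mathsf S^{\mathcal A}f'\mid y)\approx\Gamma(f,f'),\\
\operatorname{Cov}(\mathsf S^{\mathcal A}f,\mathsf Sf'\mid y)&\approx\sqrt\rho\,\Gamma(f,f'),\\
\mathbb E[\mathsf S^{\mathcal A}f\mid y]-\mathbb E\,\mathsf S^{\mathcal A}f&\approx\sqrt\rho\,y\,\mathbb E[y\,\mathsf Sf].
\end{aligned}\tag{5}$$

Indeed, only pairs of positions within distance $3b$ contribute to a covariance. By Assumption 1(c), each pair's covariance changes by $O(\varepsilon)$ between classes. Only $O(\sqrt P)$ positions lie within distance $4b$ of the square's boundary. The remaining positions either lie inside the square and contribute constants, or are among $\rho P+O(\sqrt P)$ positions that contribute as in a clean image. For the last line of (5), each of the $O(\sqrt P)$ partly masked patches contributes $O(\varepsilon/\sqrt P)$.

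**Normalization.** Replacing $g_\theta$ by $g_\theta/\sigma(\theta)$ changes neither the losses nor $s$. We have $\sigma^2=\Gamma(g,g)$ and $\sigma\nabla\sigma=\Gamma(g,\nabla g)$. Cauchy–Schwarz, applied in each direction, gives $\|\nabla\sigma\|\le CG\sigma$. After the replacement, therefore,
$$|g|\le B,\qquad\|\nabla g\|\le CBG,\qquad\Gamma(g,g)=1,\qquad\Gamma(g,\nabla g)=0.\tag{6}$$
Moreover, $s=\mathbb E[y\,\mathsf Sg]$ and $\nabla s=\mathbb E[y\,\mathsf S\nabla g]$.

Let $U,V,J$ be $\mathsf Sg,\ \mathsf S^{\mathcal A}g,\ \mathsf S^{\mathcal A}\nabla g$, each minus its unconditional mean. Define $R$ by
$$J=\sqrt\rho\,y\,\nabla s+BG\,R.\tag{7}$$
Write $\Pr^\circ,\mathbb E^\circ$ for the Gaussian model
$$U=ys+\xi,\qquad V=\sqrt\rho\,U+\sqrt{1-\rho}\,\xi',$$
where $\xi,\xi'$ are standard normal and $y,\xi,\xi'$ are independent. A *cell* is an event $\{y=y_0,\ U\in I,\ V\in I'\}$, where $I,I'$ are intervals.

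**Lemma 9.** Every cell $E$ satisfies
$$|\Pr(E)-{\Pr}^\circ(E)|\le C\epsilon_1,\qquad\|\mathbb E[R\,\mathbb I_E]\|\le C\epsilon_1.$$

*Proof.* Condition on $y$. The vector $(U,V,R)$ has mean of norm $O(1)$. Its centered version is a sum of $P$ terms of norm at most $CB/\sqrt P$, with a dependency graph of bounded degree. Color this graph with $O(1)$ colors and apply the vector Hoeffding inequality to each color. This gives
$$\Pr(\|(U,V,R)\|>x\mid y)\le Ce^{-x^2/(CB^2)}.\tag{8}$$

Fix a unit vector $e$. To avoid a singular covariance, set $R'=\langle e,R\rangle+P^{-1/2}\sum_p\zeta_p$, with independent random signs $\zeta_p$. Its conditional variance $\omega^2$ lies in $[1,C]$, and it obeys the tail bound (8).

By (5)–(7), the mean and covariance of $(U,V,R')$ are within $CB^2\epsilon_0$ of
$$(ys,\ \sqrt\rho\,ys,\ 0)\qquad\text{and}\qquad\begin{pmatrix}1&\sqrt\rho&0\\ \sqrt\rho&1&0\\0&0&\omega^2\end{pmatrix}.$$
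The eigenvalues of this matrix are bounded above and below. Hence the Gaussian with these moments is within $CB^2\epsilon_0$, in total variation, of the Gaussian with the exact moments. By Fang's theorem, it approximates $(U,V,R')$ on convex sets to error $CB^3\epsilon_0$. This proves the first claim.

For the second claim, write
$$\mathbb E[\langle e,R\rangle\mathbb I_E]=\mathbb E[R'\mathbb I_E]=\int_0^\infty\big[\Pr(E,R'>x)-\Pr(E,R'<-x)\big]\,dx.$$
The integrand vanishes for the comparison Gaussian, so it is $O(B^3\epsilon_0)$. Use this bound for $x\le C\Lambda$ and the tail bound beyond that point. The integral is $O(\Lambda B^3\epsilon_0)$, uniformly in $e$. ∎

Let $\hat{\mathbb E}$ denote the batch average.

**Lemma 10.** With probability at least $1-\delta$, all samples satisfy $|U_i|,|V_i|\le C\Lambda$, and all cells $E$ simultaneously satisfy
$$|\hat{\mathbb E}\,\mathbb I_E-{\Pr}^\circ(E)|\le C\epsilon_1,\qquad\|\hat{\mathbb E}[R\,\mathbb I_E]\|\le C\epsilon_1.$$

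*Proof.* By (8), all samples have $\|(U_i,V_i,R_i)\|\le C\Lambda$ with probability at least $1-\delta/3$. Truncating $R$ at this level changes $\mathbb E[R\,\mathbb I_E]$ by $O(\Lambda/P)$.

Cells cut at most $2(N+1)^4$ subsets from the batch. Let $Y$ be a vector-valued function of a sample with $\|Y\|\le a$. Symmetrization, the vector Hoeffding inequality and a union bound over these subsets give
$$\mathbb E\sup_E\big\|(\hat{\mathbb E}-\mathbb E)[Y\mathbb I_E]\big\|\le Ca\sqrt{\log N/N}.$$
By the bounded-differences inequality, the supremum is at most $Ca\sqrt{\log(N/\delta)/N}$ with probability at least $1-\delta/3$. Apply this to $Y=1$ and to the truncated $R$, and use Lemma 9. ∎

## B Gradient Calculations

Put $\beta=\sqrt{1+\rho s^2}$ and $z=z_0\sqrt{1+s^2}$. Let $\psi(u)=\operatorname{sign}(u)\,\mathbb I\{|u|\ge z\}$. In the Gaussian model, the residuals of the two losses are
$$H=\psi(U)\operatorname{sig}\big(-\gamma\operatorname{sign}(U)V/\beta\big),\qquad H_*=y\operatorname{sig}(-\gamma yV/\beta).$$
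Define
$$\kappa(s)=\frac{\gamma\sqrt\rho}{\beta^3}\,\mathbb E^\circ\big[H\,(\beta^2y-\sqrt\rho\,sV)\big],\tag{9}$$
and define $\kappa_*$ in the same way using $H_*$. These Gaussian integrals are smooth in $(s,\rho,z_0)$. The substitution $(y,s)\mapsto(-y,-s)$ shows that $\kappa$ is odd.

**Lemma 11.** On $[0,S]$, we have $cs\le\kappa(s)\le Cs$ and $c\le\kappa_*(s)\le C$.

*Proof.* The upper bounds follow from smoothness and $\kappa(0)=0$.

For $\kappa_*$, write $yV=\sqrt\rho s+\zeta$ with $\zeta$ standard normal. The expectation in (9) becomes
$$\mathbb E\big[\operatorname{sig}(-\gamma(\sqrt\rho s+\zeta)/\beta)\,(1-\sqrt\rho s\zeta)\big].$$
The first factor decreases in $\zeta$, so its covariance with $\zeta$ is nonpositive. The expectation is thus at least the mean of that factor, which is at least $c$.

We treat $\kappa$ in three steps. Let $s>0$.

*Step 1: reduction to one variable.* We have $\mathbb E^\circ[y\mid U,V]=\tanh(sU)$. Define
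$$a(u)=\mathbb E^\circ[\operatorname{sig}(-\gamma V/\beta)\mid U=u],\qquad q(u)=\beta^2\tanh(su)-\rho su.$$
The function $a$ is positive and decreasing. Negative covariance again gives
$$\mathbb E^\circ[V\operatorname{sig}(-\gamma V/\beta)\mid U=u]\le\sqrt\rho\,u\,a(u).$$
By the symmetry $(y,U,V)\mapsto-(y,U,V)$,
$$\kappa(s)\ge\frac{2\gamma\sqrt\rho}{\beta^3}\,\mathbb E^\circ\big[\mathbb I\{U\ge z\}\,a(U)\,q(U)\big].\tag{10}$$

On $[0,\infty)$ the function $q$ is concave, with $q(0)=0$, $q'(0)>0$ and $q(u)\to-\infty$. So it changes sign exactly once, at some $u_0>0$. Since $a$ decreases, $a(u)q(u)\ge a(u_0)q(u)$ for all $u\ge0$. To prove $\kappa(s)>0$, it remains to show that $\mathbb E^\circ[\mathbb I\{U\ge z\}q(U)]>0$.

*Step 2: a Gaussian inequality.* Replacing $\tanh(sU)$ by $y$ and using symmetry,
$$2\,\mathbb E^\circ[\mathbb I\{U\ge z\}q(U)]=\mathbb E[\psi(s+\xi)(1-\rho s\xi)]=I_1-\rho I_2,$$
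where
$$I_1=\int_{z-s}^{z+s}\varphi(x)\,dx,\qquad I_2=s\big(\varphi(z-s)+\varphi(z+s)\big).$$
We claim that $I_1\ge I_2$. Integration by parts gives
$$I_1-I_2=2\varphi(z)\int_0^s xe^{-x^2/2}\big(x\cosh(zx)-z\sinh(zx)\big)\,dx.$$
If $z\le1$, the integrand is nonnegative, because $z\tanh(zx)\le x$.

If $z>1$, then $z_0\le1/2$ forces $s>\sqrt3$ and $z\le s/\sqrt3$. Hence $s-z\ge0.42s>0.72$ and $s+z>2.7$. It follows that
$$I_1\ge\Phi(2.7)-\Phi(-0.72)>0.75,\qquad I_2\le\frac{\varphi(1)}{0.42}+\sqrt3\,\varphi(\sqrt3)<0.74.$$
In both cases $I_1-\rho I_2\ge(1-\rho)I_1>0$.

*Step 3: behavior at zero.* Divide (10) by $s$ and let $s\to0$. With $a$ and $\mathbb E^\circ$ evaluated at $s=0$,
$$\kappa'(0)\ge2\gamma\sqrt\rho\,(1-\rho)\,\mathbb E^\circ[\mathbb I\{U\ge z_0\}\,a(U)\,U]>0.$$
So $\kappa(s)/s$ extends to a positive continuous function on the compact range of $(s,\rho,z_0)$. ∎

**Proof of Theorem 6.** Misclassification is a union of two cells, so Lemma 9 gives the claim about test error. For (3), work on the event of Lemma 10.

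*Batch averages.* Say that $f(y,U,V)$ has *variation at most $M$* if it is an integral of cell indicators against a signed measure of total variation at most $M$. Simultaneously for all such $f$,
$$|\hat{\mathbb E}f-\mathbb E^\circ f|\le CM\epsilon_1,\qquad\|\hat{\mathbb E}[fR]\|\le CM\epsilon_1.\tag{11}$$
Variation bounds multiply under products, since an intersection of cells is a cell. A sigmoid of an affine function of $V$ has variation $O(1)$. The functions $U,V$, clipped at $\pm C\Lambda$, have variation $O(\Lambda)$. Clipping leaves the batch unchanged and changes the Gaussian moments used below by $O(1/P)$.

Consequently, the batch means of $y,U,V$ are $O(\Delta)$. Up to errors $O(\Delta)$, we also have
$$\widehat{\operatorname{Var}}\,U\approx1+s^2,\qquad\hat\beta^2:=\widehat{\operatorname{Var}}\,V\approx\beta^2,\qquad\hat{\mathbb E}[yV]\approx\sqrt\rho\,s.\tag{12}$$

Let $\hat H$ be the actual FixMatch residual,
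$$\hat H=\mathbb I\{|Z|\ge z_0\}\operatorname{sign}(Z)\operatorname{sig}\big(-\gamma\operatorname{sign}(Z)Z^{\mathcal A}\big).$$
For every value of the two batch means and two batch variances, $\hat H$ is a function of $(U,V)$ with variation $O(1)$. So (11) applies, even though these statistics depend on the batch. The Gaussian expectations of $\hat H$, $\hat Hy$ and $\hat HV$ are Lipschitz in the four statistics near their nominal values. Therefore
$$\hat{\mathbb E}[\hat Hf]=\mathbb E^\circ[Hf]+O(\Delta)\qquad\text{for }f\in\{1,y,V\}.\tag{13}$$

*The gradient.* Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the complement of $\operatorname{span}\{\mathbf 1,V\}$. Differentiating $Z^{\mathcal A}=(V-\hat{\mathbb E}V)/\hat\beta$ gives $\nabla Z^{\mathcal A}=\Pi J/\hat\beta$. By (7),
$$-\nabla L_u=\frac\gamma{\hat\beta}\,\hat{\mathbb E}[(\Pi\hat H)J]=\frac{\gamma\sqrt\rho}{\hat\beta}\,\hat{\mathbb E}[\hat H\,\Pi y]\,\nabla s+\frac{\gamma BG}{\hat\beta}\,\hat{\mathbb E}[(\Pi\hat H)R].$$

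By (12) and (13),
$$\hat{\mathbb E}[\hat H\,\Pi y]=\mathbb E^\circ\big[H(y-\sqrt\rho\,sV/\beta^2)\big]+O(\Delta).$$
So the coefficient of $\nabla s$ is $\kappa(s)+O(\Delta)$.

Also $\Pi\hat H=\hat H-c_0-c_1V$ with $|c_0|,|c_1|\le C$, which has variation $O(\Lambda)$ after clipping. By (11), the last term has norm at most $CBG\Lambda\epsilon_1\le CG\Delta$.

The oracle residual $y\operatorname{sig}(-\gamma yZ^{\mathcal A})$ also has variation $O(1)$. The same calculation gives the bound for $L_*$. ∎

## C Proof for FixMatch

We prove Theorem 4. Write $s_t=s(\theta_t)$ for $t\ge1$; at $t=0$, the formulas below use $s(\theta_0)$ in place of $s_t$. Each batch is independent of the current iterate. We apply Theorem 6, with $S+1$ in place of $S$, at each step and take a union bound.

**Part (a).** Define a clock by $u_0=0$ and $u_{t+1}=u_t+h_t$, where $h_t=\eta\kappa(s_t)$. Let $e_t=\|\theta_t-\vartheta(u_t)\|$. We show by induction that $e_t\le\alpha/2$ as long as $u_t\le u_*$.

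Suppose this holds through step $t$. Since $s$ is nondecreasing along $\vartheta$, we have $s_t\in[s_0/2,S+1]$. Hence $c\eta s_0\le h_t\le C\eta$. By (3),
$$\|\theta_{t+1}-\theta_t-h_t\nabla s(\theta_t)\|\le Ch_tG(\Delta+1/\lambda)/s_0.$$
If $u_{t+1}\le u_*$, then also
$$\|\vartheta(u_{t+1})-\vartheta(u_t)-h_t\nabla s(\vartheta(u_t))\|\le G^2h_t^2.$$
Put $a=C(\eta G+(\Delta+1/\lambda)/s_0)$. The two bounds give $e_{t+1}+a\le(1+Gh_t)(e_t+a)$. Therefore $e_{t+1}\le ae^{Gu_*}\le\alpha/2$, which completes the induction.

The last $t$ with $u_t\le u_*$ is at most $Cu_*/(\eta s_0)$. It satisfies $\|\vartheta(u_t)-\vartheta(u_*)\|\le C\eta G\le\alpha/2$.

The same argument applies to the oracle, with $\kappa_*$ in place of $\kappa$. The two final values of $s$ differ by at most $2G\alpha$, and Theorem 6 converts this into the bound on test errors.

**Part (b).** Let $K(s)=\int_0^s\kappa$ and $\Psi(\theta)=L_s(\theta)/\lambda-K(s(\theta))$. Suppose that
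$$\theta_t\in\Theta,\qquad s_0/2\le s_t<S,\qquad\|\nabla\Psi(\theta_t)\|>\mu.$$
By (3), the update is $-\eta(\nabla\Psi+e)$ with $\|e\|\le CG\Delta\le\mu/4$. Its length is at most $C\eta G\le s_0/(4G)$. So it stays in the admissible ball, and $s_{t+1}\in[s_0/4,S+1]$.

On that ball, $\nabla\Psi$ is $CG^2$-Lipschitz. Thus
$$\Psi(\theta_{t+1})\le\Psi(\theta_t)-\eta\mu^2/2.$$
By induction $\Psi(\theta_{t+1})\le\Psi(\theta_0)$, and hence
$$K(s_{t+1})\ge K(s_0)-\frac{L_s(\theta_0)-\inf L_s}{\lambda}\ge K(s_0/2).$$
The last step uses $K(s_0)-K(s_0/2)\ge cs_0^2$. Since $K$ increases on the positive axis, $s_{t+1}\ge s_0/2$.

The total decrease of $\Psi$ is at most $cs_0^2+K(S+1)\le C$. So within $T$ steps, either outcome 1 or outcome 3 occurs, or $\|\nabla\Psi\|\le\mu$. In the last case, (3) gives outcome 2 with $w=\kappa(s_t)/\kappa_*(s_t)$. ∎

## D Proof of the Separation from Supervised Learning

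We prove Theorem 5. We may assume $\alpha<h/2$.

**The model.** We have $|f|\le d^{k/2}$, and $\mathbb Ef^2=1$ under the uniform law. So (2) is a density, and Assumption 1 holds with $b=0$ and $\varepsilon=h/\sqrt P$.

Let $r_j=\langle v_j,w_j\rangle/\|w_j\|$ and $r=\prod_jr_j$. Both $g$ and $g^2f$ are odd in $x^1$. Hence
$$\mathbb E[g\mid y]=\frac{yhr}{\sqrt P}\prod_j\|w_j\|,\qquad\mathbb E[g^2\mid y]=\prod_j\|w_j\|^2,\qquad s=\frac{hr}{\sqrt{1-h^2r^2/P}}.$$

While all $\|w_j\|\in[1,2]$, the parameter is regular with $B,G\le Cd^{k/2}$. Also, $s$ and its first two derivatives are bounded by $C$ nearby. Apply Theorem 6 with $S=2h+1$ and $\delta=1/P$. Then $G\Delta=\tilde O(d^{-3k/2})$, so
$$-\nabla L_u=\kappa(s)\nabla s+e,\qquad\|e\|=o(d^{-k}).\tag{14}$$

The loss is invariant under positive rescaling of each $w_j$, so the update of $w_j$ is orthogonal to $w_j$. By (14), each step increases $\|w_j\|^2$ by an amount in $[0,C\eta^2]$. The total increase is $O(d^{-k})$. By induction and a union bound, (14) holds at all $d^{7k}$ steps with probability $1-o(1)$.

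**Part (a).** With probability at least $1-\alpha/4$, the initialization has $|r_j|\ge c/\sqrt d$ for all $j$. Then $|s|\ge cd^{-k/2}$. Since $\kappa$ is odd, the two signs behave symmetrically, and we assume $s>0$.

We have
$$\|\nabla r\|^2=\sum_j\frac{r^2}{r_j^2}\cdot\frac{1-r_j^2}{\|w_j\|^2}\ge\frac{r^2(1-r^2)}4.$$
So $\|\nabla s\|\ge cs$ whenever $0<s\le h-\alpha$. By (14) and Taylor's theorem, each step with $cd^{-k/2}\le s\le h-\alpha$ increases $s$ by at least
$$\eta\|\nabla s\|\big(cs^2-o(d^{-k})\big)-C\eta^2\ge c\eta d^{-3k/2}.$$
Thus $s$ passes $h-\alpha$ within $O(d^{11k/2})$ steps. No step changes $s$ by more than $C\eta$, so it then stays above $h-\alpha-C\eta$.

With the correct orientation, the final error is at most $\Phi(-h+\alpha)+o(1)\le\Phi(-h)+\alpha$. It is also at most $\Phi(-h/2)+o(1)$, which is bounded away from $1/2$. A majority vote over $C$ labeled images therefore finds this orientation with probability at least $1-\alpha/4$.

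The Bayes rule is the sign of $h^{-1}\sum_p\operatorname{artanh}(hf(x_p)/\sqrt P)$. This statistic equals $P^{-1/2}\sum_pf(x_p)+o(1)$ uniformly. By the Berry–Esseen theorem, its law given $y$ tends to $\mathcal N(yh,1)$. So the Bayes error is $\Phi(-h)+o(1)$.

**Part (b).** Fix and reveal $v_2,\dots,v_k$. Draw $v=v_1$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $Q_{v,y}$ be the law of an image, and let $Q_0$ be the uniform law. Then
$$\mathbb E_{Q_0}\Big[\frac{dQ_{v,y}}{dQ_0}\frac{dQ_{v',y}}{dQ_0}\Big]=\Big(1+\frac{h^2\langle v,v'\rangle}P\Big)^P\le e^{h^2\langle v,v'\rangle}.\tag{15}$$
Taking $v'=v$ gives $\operatorname{KL}(Q_{v,y}\|Q_0)\le h^2$. So the mutual information between $v$ and the labeled sample is at most $nh^2$.

Let $v'$ be a fresh draw from the posterior. By data processing, $I(v;v')\le nh^2$. Two independent draws from the prior satisfy $\mathbb E\exp(d\langle v,v'\rangle^2/4)\le\sqrt2$. The Donsker–Varadhan inequality therefore gives, for the posterior draw,
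$$\mathbb E\langle v,v'\rangle^2\le C(n+1)/d.$$

Given the sample, a test image of class $y$ has law $\bar Q_y$, the posterior average of $Q_{v,y}$. By (15),
$$\chi^2(\bar Q_y\|Q_0)\le C\,\mathbb E\big[|\langle v,v'\rangle|\ \big|\ \text{sample}\big].$$
The triangle and Jensen inequalities give $\mathbb E\operatorname{TV}(\bar Q_+,\bar Q_-)\le C((n+1)/d)^{1/4}$. Every classifier has conditional error at least $(1-\operatorname{TV}(\bar Q_+,\bar Q_-))/2$. The bound holds on average over $v$, and hence for some $v$. ∎

## E Proof of the Threshold for Confirmation Bias

We prove Theorem 7. Here $s(\theta)=\theta/\sqrt{1+\theta^2(1-1/P)}$. On $[-2,2]$ we have $B,G\le3$. With $\delta=1/P$, we have $\Delta=O(\log^3P/\sqrt P)$.

**Successful runs.** By Theorem 6, $-\nabla L_*\ge c$ on $[0,1]$, and $-\nabla L_u\ge c\theta$ on $[\log^4P/\sqrt P,1]$. So the oracle reaches $[1,2]$ in $O(1)$ steps, and FixMatch in part (a) does so in $O(\log P)$ steps. There the error is at most $\Phi(-1/\sqrt2)+o(1)<1/4$.

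**The trapped run.** Choose $m$ odd, with $z_0m$ within $1/2$ of an even integer. There are infinitely many such $m$. This is trivial if $z_0=0$. Otherwise $z_0m$ tends to infinity along odd $m$ in steps of $2z_0\le1$.

Put $\bar\theta=1/(\sqrt P\log P)$. We show that one step maps $[-\bar\theta,\bar\theta]$ into itself, except with probability $e^{-c\log^2P}$.

For $j=1,2$, let $U_j=\mathsf Sx^j$ and $V_j=\mathsf S^{\mathcal A}x^j$. Outside an event of the stated probability, Hoeffding's inequality gives two facts. All four variables are at most $(\log P)/8$ in absolute value throughout the batch. The finitely many batch averages used below are within $\tilde O(1/P)$ of their expectations.

*The pseudo-labels ignore the useful feature.* The teacher compares $PF_\theta=mU_1+\theta mU_2$ with two cutoffs. The batch mean of $PF_\theta$ is $o(1)$ and its standard deviation is $m+o(1)$. So the cutoffs are $\pm z_0m+o(1)$.

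Now $mU_1$ is an odd integer, and $|\theta mU_2|\le1/8$. By the choice of $m$, an image is therefore retained exactly when $|U_1|\ge z_0$, and its pseudo-label is $\operatorname{sign}(U_1)$.

*The gradient points toward zero.* With these labels fixed, $L_u$ is smooth on $[-\bar\theta,\bar\theta]$, with third derivative $\tilde O(1)$. Let $\omega^2=\operatorname{Var}V_2=1+\rho-1/P$. At $\theta=0$, up to uniform errors $\tilde O(1/P)$,
$$Z^{\mathcal A}\approx V_1,\qquad\partial_\theta Z^{\mathcal A}\approx V_2,\qquad\partial_\theta^2Z^{\mathcal A}\approx-\omega^2V_1.$$
The variable $V_2$ is centered and independent of $(U_1,V_1)$. Hence $L_u'(0)=\tilde O(1/P)$. By the central limit theorem,
$$L_u''(0)=\gamma\omega^2\,\mathbb E^\circ\big[\gamma\,\mathbb I\{|U|\ge z_0\}\operatorname{sig}'(\gamma V)+HV\big]+o(1),$$
where the Gaussian model is taken at $s=0$.

Let $p(v)=\Pr^\circ(U\ge z_0\mid V=v)$, which has a strictly positive derivative. Then
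$$\mathbb E^\circ[H\mid V]=p(V)\operatorname{sig}(-\gamma V)-p(-V)\operatorname{sig}(\gamma V).$$
Gaussian integration by parts in $\mathbb E^\circ[HV]$ cancels the term containing $\operatorname{sig}'$. This leaves
$$L_u''(0)=2\gamma\omega^2\,\mathbb E^\circ[p'(V)\operatorname{sig}(-\gamma V)]+o(1)\in[c,C].$$

So $L_u'(\theta)=L_u''(0)\,\theta+\tilde O(1/P)$ on $[-\bar\theta,\bar\theta]$. For $\eta\le1/C$ and large $P$,
$$|\theta-\eta L_u'(\theta)|\le(1-c\eta)\bar\theta+\eta\,\tilde O(1/P)\le\bar\theta.$$
A union bound over the steps, together with the error estimate in Theorem 6, completes the proof. ∎

## F Proof for Self-Weighted FixMatch

We prove Theorem 8. Suppose both runs have the same history and are at the same good iterate. Give them the same batch, and work on the event of Lemma 10.

The empirical ratio in (4) is $\widehat{\operatorname{Var}}\,V/\widehat{\operatorname{Var}}\,U$. By (12), it equals $(1+\rho s^2)/(1+s^2)+O(\Delta)$. This function of $s$ has derivative at most $-cs_0$ on $[s_0,S]$. Hence $|\hat s-s|\le C\Delta/s_0$.

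The weight $w=\kappa_*(\hat s)/\kappa(\hat s)$ is at most $C/s_0$. Moreover,
$$|w\kappa(s)-\kappa_*(s)|\le w|\kappa(s)-\kappa(\hat s)|+|\kappa_*(\hat s)-\kappa_*(s)|\le C\Delta/s_0^2.$$
Together with (3), this gives
$$\|w\nabla L_u-\nabla L_*\|\le C\Delta G/s_0^2.$$

Two Gaussians with covariance $\nu^2I$ and means at distance $a$ are within $a/\nu$ in total variation. So the two noisy gradients can be coupled to be equal, except with probability $\delta+C\Delta G/(\nu s_0^2)$. If they are equal, the optimizer chooses the same next iterate when given the same randomness. Summing over at most $T$ steps proves the theorem. ∎
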